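\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\fs}{f^\star}
\newcommand{\pr}{\mathrm{prod}}
\newcommand{\cmp}{\mathrm{cmp}}

\title{Partial-Label Regression with Noisy True Labels:\\ Minimax Rates and a Parity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-label regression, each instance comes with $k$ real-valued candidate labels, one of which is true. Cheng et al.\ (2023) proved that minimizing the least candidate loss is model-consistent when the true label is a noiseless function of the instance. With noise, their method can be inconsistent. In this paper, we allow arbitrary bounded noise, and false labels drawn independently from an unknown distribution that depends arbitrarily on the instance. For odd $k$, we give a model-consistent loss. For every $k\ge2$, we determine the minimax excess squared risk over classes of pseudo-dimension $d$ from $n\ge d$ examples, up to absolute constants. It is $(d/n)^{1/k}$ when $k$ is odd. When $k$ is even, there is an additional term of order $(\log\log 2k)^2/(k\log k)^2$, which does not decrease with $n$. A single estimator converges at these rates and also has true risk $\mathcal{O}(\log n/n)$ in the original noiseless setting.
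\end{abstract}

\section{Introduction}
Exact labels are often unavailable, and weakly supervised learning studies what can be learned without them. In \emph{partial-label learning} (PLL) \cite{cour}, the learner sees a set of candidates that contains the true label. Cheng et al.\ \cite{cheng} introduced the version with finitely many real-valued candidates, called \emph{partial-label regression} (PLR).

Their main result concerns the identification method, which minimizes the least loss over the candidates. They show that its population minimizer is the optimal supervised model $\fs$, and that its surrogate risk converges at a rate of about $1/\sqrt n$. The result assumes that $\fs$ has zero risk. Then $\fs(x)$ appears in every candidate set of $x$, and the proof recognizes it by this property.

Regression labels are usually noisy. In that case $\fs(x)$ need not appear in any candidate set, and the identification method can converge to the wrong model. This raises a question: \emph{can the optimal model still be learned when the true label is noisy and the distribution of false labels is unknown, and at what rate?}

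We answer it for conditionally independent false labels. For $k\ge2$ candidates, pseudo-dimension $d$ and $n\ge d$ examples, we prove that the minimax excess squared risk is
\begin{equation}\label{main}
\mathfrak{M}(n,d,k)\asymp
\begin{cases}
(d/n)^{1/k}, & k\text{ odd},\\[2pt]
(d/n)^{1/k}+\Big(\dfrac{\log\log 2k}{k\log k}\Big)^2, & k\text{ even},
\end{cases}
\end{equation}
where the implied constants do not depend on $n$, $d$ or $k$. For example, uniformly consistent learning is possible from three or five candidates, but not from four. Our contributions are as follows.
\begin{itemize}
\item For odd $k$, we give a \emph{product method} that is model-consistent without the zero-risk assumption and without any bound on the ambiguity degree. We bound its true excess risk (Theorems \ref{t1} and \ref{t2}).
\item For general $k$, we give a \emph{comparison method}. Its limiting error is controlled by an extremal problem for polynomials, which we solve up to constants (Theorems \ref{t3} and \ref{t4}).
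\item We combine it with the identification method, so that one estimator also covers the noiseless setting with arbitrarily dependent false labels (Theorem \ref{t5}).
\item We prove matching lower bounds for all learners, even at ambiguity degree zero (Theorem \ref{t6}).
\end{itemize}

\section{Preliminaries}
This section reviews the closest results and fixes the supervised problem.

\paragraph{Partial-Label Learning.}
Let $y$ be the true label of $x$ and let $S\ni y$ be its candidate set. The \emph{ambiguity degree} \cite{cour} is
\[
\gamma=\sup\nolimits_{x,\,y,\,t\ne y}\Pr(t\in S\mid x,y).
\]
Liu and Dietterich \cite{liu} proved fast rates for realizable classification when $\gamma<1$. Feng et al.\ \cite{feng} obtained consistent classifiers for a specified process generating the candidates. Cabannes et al.\ \cite{cab} analyzed the least-loss principle in structured prediction, where it recovers the true labels under a non-ambiguity condition. For real labels, Cheng et al.\ \cite{cheng} use
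$\ell_{\min}(t,S)=\min_{s\in S}\ell(t,s)$,
and assume $\gamma<1$ and zero optimal risk. Later work relaxes both assumptions for the different problem in which $S$ is an interval \cite{pukdee}, and studies $\ell_{\min}$ as a nonconvex optimization objective \cite{atenas}. We know of no earlier consistency theorem or minimax rate for PLR with noisy true labels and an unknown instance-dependent distribution of false labels.

\paragraph{Regression.}
All labels lie in $[0,1]$. The class $\F$ consists of functions $\mathcal{X}\to[0,1]$ and has pseudo-dimension at most $d$, where $d\ge1$. The risk is $R(f)=\E\,\ell(f(x),y)$. Except in Theorem \ref{t1}, $\ell$ is the squared loss, and we assume that $\fs(x)=\E[y\mid x]$ belongs to $\F$. The excess risk is then
\[
\Ex(f)=R(f)-R(\fs)=\E\,(f(x)-\fs(x))^2 .
\]
The assumption $R(\fs)=0$ of \cite{cheng} is the special case $y=\fs(x)$. We write $\En$ for the average over the sample, and $c,C$ for positive absolute constants that may change between occurrences. Suprema over $\F$ are assumed measurable.

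\paragraph{Related Techniques.}
Vandermeulen and Scott \cite{vs} showed that the size of a group of observations governs the identifiability of nonparametric mixtures. Han and Niles-Weed \cite{han} study randomly permuted independent observations through elementary symmetric polynomials. Our statistic \eqref{psi} is the classical polar form of a polynomial \cite{ramshaw}, and estimation by pairwise comparisons follows the approach of \cite{baraud}. Our lower bounds use Assouad's method \cite{tsy}, randomly chosen rough nuisance functions \cite{robins}, and the duality between moment matching and extremal polynomials \cite{lepski}. The logarithms in Theorem \ref{t4} are related to those in weighted Markov inequalities \cite{nevai}.

\section{The Proposed Methods}
We first treat odd $k$, where a change of loss suffices. We then give a method for every $k$, and finally combine it with the identification method.

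\paragraph{Notations.}
The learner receives $n$ independent copies of $(x,S)$. Here $S=\{y,z_1,\dots,z_{k-1}\}$ is an unordered list of $k\ge2$ labels, with repetitions kept, and the $z_j$ are the false labels.

\begin{asm}\label{a1}
Given $x$, the labels $y,z_1,\dots,z_{k-1}$ are independent, and the $z_j$ have a common distribution $D_x$.
\end{asm}

Both $D_x$ and the conditional distribution of $y$ are arbitrary and unknown. We write $g(x)$ for the mean of $D_x$, and assume nothing about the regularity of $g$. The experiments of \cite{cheng} use the case of a uniform $D_x$ with $k\in\{3,5,9,17\}$.

Once noise is allowed, the condition $\gamma<1$ alone cannot ensure learnability. If the $k$ labels are independent and continuous with different means, then $\gamma=0$, but the data cannot reveal which mean belongs to $y$.

The identification method fails even when Assumption \ref{a1} and $\gamma<1$ both hold. Let $y,z_1,z_2$ be independent Bernoulli$(1/4)$ variables, so that $\gamma=15/16$. The expected value of $\ell_{\min}(t,S)$ is $\frac1{64}(1-t)^2+\frac{63}{64}t^2$ for $t\le1/2$, and is at least $27/256$ for $t\ge1/2$. Its minimizer is $1/64$, whereas $\fs=1/4$.

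\subsection{The Product Method}
We multiply the derivatives of the candidate losses and integrate the result. With $\ell'$ denoting the right derivative in the first argument, define
\[
\ell_{\pr}(t,S)=\int_0^t\prod_{s\in S}\ell'(u,s)\,du,\qquad R_{\pr}(f)=\E\,\ell_{\pr}(f(x),S).
\]
For the squared loss we drop the factor $2^k$, so the integrand is $\prod_{s\in S}(u-s)$. Its conditional mean is
\begin{equation}\label{charpoly}
(u-\fs(x))\,(u-g(x))^{k-1}.
\end{equation}
For odd $k$ the second factor is nonnegative. The only sign change is therefore at $\fs(x)$, whatever $g(x)$ may be.

\paragraph{Model Consistency.}
The same argument applies to general convex losses.

\begin{thm}\label{t1}
Let $k$ be odd and let Assumption \ref{a1} hold. Let $\ell(t,y)$ be bounded, convex in $t$, and Lipschitz in $t$ uniformly in $y$. Suppose that some member of $\F$ minimizes $t\mapsto\E[\ell(t,y)\mid x]$ for almost every $x$, and that $t\mapsto\E[\ell(t,z_1)\mid x]$ has a unique minimizer on $[0,1]$ for almost every $x$. Then $R_{\pr}$ and $R$ have the same minimizers in $\F$.
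\end{thm}

The uniqueness condition is automatic for strictly convex losses. Theorem \ref{t1} gives the conclusion of \cite[Theorem 1]{cheng} with no restriction on the optimal risk or on $\gamma$.

\paragraph{Convergence Analysis.}
Let $\widehat f_{\pr}$ minimize $\En\,\ell_{\pr}(f(x),S)$ over $\F$. Here and in \eqref{est}, minimization is up to an additive error $44^{-k}/n$, so the estimators always exist.

\begin{thm}\label{t2}
Let $k\ge3$ be odd and let Assumption \ref{a1} hold. Then
\[
\E\,\Ex(\widehat f_{\pr})\le C(d/n)^{1/k}.
\]
If moreover $|\fs(x)-g(x)|\ge\Delta>0$ almost surely, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Ex(\widehat f_{\pr})\le C\,(3/\Delta)^{2k-2}\,\frac{d\log(en)}{\delta^2n}.
\]
\end{thm}

Both bounds concern the true risk. The first is optimal by Theorem \ref{t6}. The second shows that the same estimator, without knowing $\Delta$, converges at a nearly parametric rate when true and false labels have separated means.

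\subsection{The Comparison Method}
For even $k$, the polynomial \eqref{charpoly} also changes sign at $g(x)$. We replace it by a statistic whose mean has the correct sign outside a short interval around $\fs(x)$.

Call a pair $(q,\rho)$ \emph{admissible} if $\rho\ge0$, $q$ is a nonzero odd real polynomial of degree at most $k$, and
\begin{equation}\label{adm}
q'(u)\ge0,\qquad |kq(u)-uq'(u)|\le\rho\,q'(u)\qquad\text{for all }u\in[-1,1].
\end{equation}
Scale $q(u)=\sum_jq_ju^j$ so that $\sum_j|q_j|=1$. For $S=\{s_1,\dots,s_k\}$ and $t\in[0,1]$, let
\begin{equation}\label{psi}
\psi_t(S)=\sum_{j=1}^kq_j\binom kj^{-1}\sum_{J\subseteq\{1,\dots,k\},\,|J|=j}\ \prod_{i\in J}(t-s_i).
\end{equation}
Set $\psi_t=0$ for $t\notin[0,1]$. Then $|\psi_t|\le1$. We compare two predictions $a\le b$ through
\[
T(a,b;S)=\mathbf 1\{b-a>2\rho\}\int_{a+\rho}^{b-\rho}\psi_t(S)\,dt,\qquad T(b,a;S)=-T(a,b;S).
\]
A positive value is evidence against the second argument. With $\widehat T(f_1,f_2)=\En\,T(f_1(x),f_2(x);S)$, the estimator is
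\begin{equation}\label{est}
\widehat f_{\cmp}\in\mathop{\arg\min}_{f\in\F}\ \sup_{f_1\in\F}\widehat T(f_1,f).
\end{equation}
For odd $k$, the pair $(u^k,0)$ is admissible, and \eqref{est} is then the product method.

\paragraph{Convergence Analysis.}
The parameter $\rho$ bounds the error that remains as $n\to\infty$.

\begin{thm}\label{t3}
Under Assumption \ref{a1}, for every $k\ge2$ and every admissible pair $(q,\rho)$,
\[
\E\,\Ex(\widehat f_{\cmp})\le8\rho^2+C(d/n)^{1/k}.
\]
\end{thm}

\paragraph{Polynomial Design.}
Let $\rho_k$ be the infimum of $\rho$ over admissible pairs. We have $\rho_k=0$ for odd $k$. For even $k$, the choice $q(u)=u^{k-1}$ gives $\rho_k\le1/(k-1)$. The optimal order is slightly smaller.

\begin{thm}\label{t4}
For all even $k\ge2$,
\[
c\,\frac{\log\log2k}{k\log k}\le\rho_k\le C\,\frac{\log\log2k}{k\log k}.
\]
\end{thm}

The proof constructs an explicit polynomial that attains the upper bound.

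\subsection{The Combined Method}
In the noiseless setting, \cite{cheng} does not require independent false labels. One estimator can cover that setting together with ours. Let $\widetilde f$ be any $f\in\F$ with $f(x_i)\in S_i$ for all $i$ if such a model exists, and let $\widetilde f=\widehat f_{\cmp}$ otherwise.

\begin{thm}\label{t5}
Suppose that $\gamma<1$, and put $\beta_n=d\log(2nk)/((1-\gamma)n)$.
\begin{enumerate}
\item[(i)] If $R(\fs)=0$, then $\E R(\widetilde f)\le C\beta_n$. This holds for arbitrary candidate sets of size at most $k$.
\item[(ii)] If Assumption \ref{a1} holds, then $\E\,\Ex(\widetilde f)\le8\rho^2+C(d/n)^{1/k}+C\beta_n$.
\end{enumerate}
\end{thm}

Part (i) transfers the argument of Liu and Dietterich \cite{liu} to real labels. For the squared loss, it replaces the $1/\sqrt n$ surrogate rate of \cite[Theorem 2]{cheng} by a $\log n/n$ rate for the true risk. In part (ii), the term $\beta_n$ is of lower order as $n\to\infty$.

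\section{Lower Bounds}
Neither term of Theorem \ref{t3} can be improved by more than a constant factor.

\begin{thm}\label{t6}
Let $n\ge d\ge1$ and $k\ge2$. Let $\F$ consist of the functions $[0,1]\to[0,1]$ that are constant on each of $d$ equal intervals. Every learner $\widehat f$, possibly randomized and with output outside $\F$, satisfies
\[
\sup\ \E\,\Ex(\widehat f)\ge\max\Big\{\frac{(d/n)^{1/k}}{2048},\ \frac{\rho_k^2}{16}\Big\}.
\]
The supremum is over distributions that satisfy Assumption \ref{a1} and have $\fs\in\F$ and $\gamma=0$.
\end{thm}

Define $\mathfrak M(n,d,k)=\sup_{\F}\inf_{\widehat f}\sup\E\,\Ex(\widehat f)$. The outer supremum is over classes of pseudo-dimension at most $d$. The inner one is over distributions that satisfy Assumption \ref{a1} with $\fs\in\F$. Theorem \ref{t3} with $\rho=2\rho_k$, together with Theorems \ref{t4} and \ref{t6}, proves \eqref{main}.

\section{Conclusion}
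We extended the consistency and convergence theory of partial-label regression to noisy true labels. With independent false labels, we determined the minimax excess risk up to absolute constants, jointly in the sample size, the dimension and the number of candidates. It tends to zero with the sample size exactly when the number of candidates is odd.

Our guarantees are statistical, and the objectives are nonconvex. Efficient algorithms with the same rates remain to be found. The lower bounds are worst-case statements that use distributions $D_x$ varying rapidly with $x$, so it would also be useful to know the optimal rates when $D_x$ is smooth in $x$.

\appendix
\section{Proof of Theorem \ref{t1}}
Fix $x$, and put $r(t)=\E[\ell(t,y)\mid x]$ and $b(t)=\E[\ell(t,z_1)\mid x]$. Both functions are convex and Lipschitz. By dominated convergence, right derivatives commute with these expectations. Independence and Fubini's theorem give
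\[
\E[\ell_{\pr}(t,S)\mid x]=\int_0^tr'(u)\,b'(u)^{k-1}\,du.
\]
Every zero of $b'$ minimizes $b$, so $b'$ has at most one zero. Since $k-1$ is even, $(b')^{k-1}>0$ almost everywhere.

Let $[t_0,t_1]$ be the set of minimizers of $r$. Almost everywhere, the integrand is negative on $(0,t_0)$, zero on $(t_0,t_1)$ and positive on $(t_1,1)$. Thus the two conditional risks have the same minimizers. Some member of $\F$ minimizes both at almost every $x$. Hence $f\in\F$ minimizes $R$, or $R_{\pr}$, exactly when $f(x)$ lies in this common set almost surely.\qed

\section{Proofs of Theorems \ref{t2} and \ref{t3}}
Since $\Ex\le1$ on $\F$, we may assume $d\le n$. For $k=2$, admissibility forces $q(u)=u$ and $\rho\ge1$, and Theorem \ref{t3} is trivial. So assume $k\ge3$, and put
\[
\epsilon=\sqrt{d/n},\qquad\tau=\epsilon^{1/k},\qquad\kappa=44^{-k}.
\]

We use two published results. First, a class of $[0,1]$-valued functions of pseudo-dimension at most $d$ has $L_1$ covering number at most $e(d+1)(2e/\alpha)^d$ at radius $\alpha\in(0,1]$, under every probability measure \cite{haussler}. Its $L_2$ covering numbers are therefore at most $(C/\alpha)^{2d}$. Second, let $\mathcal H$ be a class of functions bounded by $1$ in absolute value, with $L_2$ covering numbers at most $(C/\alpha)^{2d}$ under every probability measure. By \cite[Corollary 5.1]{cck}, for $0<p\le1$,
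\begin{equation}\label{local}
\E\sup_{h\in\mathcal H:\ \E h^2\le p}|(\En-\E)h|\le C\Big(\epsilon\sqrt{p\log(e/p)}+\epsilon^2\log(e/p)\Big).
\end{equation}

For $f\in\F$, define
\[
H_f=(|f-\fs|-2\rho)_+,\qquad N_f=(\E H_f^4)^{1/4}/\tau,\qquad T_f(x,S)=T(\fs(x),f(x);S).
\]

\paragraph{Step 1: the mean of $T_f$.}
We first show that every interval $I\subseteq[-1,1]$ of length $L>0$ satisfies
\begin{equation}\label{remez}
J:=\int_Iq'(u)\,du\ge(L/(4e))^k.
\end{equation}
Let $u_0$ be the left endpoint of $I$. The polynomial $q-q(u_0)$ takes values in $[0,J]$ on $I$. The absolute values of its coefficients sum to at least $1$, because $q$ has no constant term. By Lagrange interpolation at the points $u_0+iL/k$, $0\le i\le k$, this sum is at most
\[
J\sum_{i=0}^k\frac{2^k}{(L/k)^k\,i!\,(k-i)!}=J\,\frac{(4k/L)^k}{k!}\le J\,(4e/L)^k.
\]
This proves \eqref{remez}.

Fix $x$ and $t\in[0,1]$, and write $u=t-g(x)\in[-1,1]$ and $v=t-\fs(x)$. A fraction $j/k$ of the subsets of size $j$ contain the true label. By independence,
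\[
\E[\psi_t(S)\mid x]=\sum_jq_j\Big(\frac jk\,vu^{j-1}+\frac{k-j}k\,u^j\Big)=\frac{vq'(u)+kq(u)-uq'(u)}k.
\]
By \eqref{adm}, this lies between $(v-\rho)q'(u)/k$ and $(v+\rho)q'(u)/k$.

Suppose that $f(x)>\fs(x)+2\rho$. Then $T_f$ is an integral over an interval of length $H=H_f(x)$. On this interval $v-\rho\ge0$, and on its upper half $v-\rho\ge H/2$. By \eqref{remez} and $2k\le2^k$,
\[
\E[T_f\mid x]\ge\frac H{2k}\Big(\frac H{8e}\Big)^k\ge\kappa H^{k+1}.
\]
The case $f(x)<\fs(x)-2\rho$ is symmetric, using the bound $(v+\rho)q'(u)/k$. In the remaining case $T_f=H_f=0$. Since $k+1\ge4$, we obtain
\begin{equation}\label{mean}
\E T_f\ge\kappa\,\E H_f^{k+1}\ge\kappa\tau^{k+1}N_f^{k+1}.
\end{equation}

\paragraph{Step 2: the fluctuation of $T_f$.}
We decompose $T_f$ into level sets, which avoids a logarithmic loss. For $r\in[0,1]$ and $\omega\in\{-1,1\}$, let
\[
A_{f,r,\omega}=\{x:\omega(f(x)-\fs(x))>2\rho+r\},\qquad
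h_{f,r,\omega}=\mathbf 1_{A_{f,r,\omega}}(x)\,\psi_{\fs(x)+\omega(\rho+r)}(S).
\]
Then $T_f=\sum_\omega\omega\int_0^1h_{f,r,\omega}\,dr$. For fixed $(r,\omega)$, the sets $A_{f,r,\omega}$ form a class of VC dimension at most $d$. The second factor of $h_{f,r,\omega}$ is bounded by $1$ and does not depend on $f$. Hence \eqref{local} applies, and $\E h_{f,r,\omega}^2\le\Pr(A_{f,r,\omega})$. Define
\[
V_{r,\omega}=\sup_{f\in\F}\frac{|(\En-\E)h_{f,r,\omega}|}{\max\{\Pr(A_{f,r,\omega}),\epsilon^2\}^{1/3}}.
\]
Group the functions $f$ by the interval $(2^{-j-1},2^{-j}]$ that contains this maximum. Only indices $j\ge0$ with $2^{-j}\ge\epsilon^2$ occur. Applying \eqref{local} with $p=2^{-j}$ gives
\[
\E V_{r,\omega}\le C\epsilon\sum_{j\ge0}2^{(j+1)/3}\,2^{-j/2}(j+1)\le C\epsilon.
\]
By Markov's inequality, $\Pr(A_{f,r,\omega})\le\min\{1,(N_f\tau/r)^4\}$. The denominator in $V_{r,\omega}$ is therefore at most $\max\{1,N_f\}^{4/3}w(r)$, where
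\[
w(r)=\min\{1,(\tau/r)^{4/3}\}+\epsilon^{2/3},\qquad\int_0^1w(r)\,dr\le4\tau+\epsilon^{2/3}\le5\tau.
\]
Let $U=\tau^{-k-1}\sum_\omega\int_0^1V_{r,\omega}w(r)\,dr$. Since $\epsilon=\tau^k$, we have $\E U\le C$. Simultaneously for all $f\in\F$,
\begin{equation}\label{dev}
|(\En-\E)T_f|\le\tau^{k+1}\,U\max\{1,N_f\}^{4/3}.
\end{equation}

\paragraph{Step 3: the worst-case rate.}
Let $M=\max\{1,(2U/\kappa)^{1/(k-1/3)}\}$, so that $U\le\kappa M^{k-1/3}/2$. By \eqref{mean} and \eqref{dev},
\begin{equation}\label{basic}
\widehat T(\fs,f)\ge\kappa\tau^{k+1}\Big(N_f^{k+1}-\tfrac12\max\{N_f,M\}^{k+1}\Big)\qquad\text{for all }f\in\F.
\end{equation}
By antisymmetry, $\sup_f\widehat T(f,\fs)\le\frac12\kappa\tau^{k+1}M^{k+1}$. Write $\widehat f=\widehat f_{\cmp}$. Its definition and the inequality $1/n\le\tau^{k+1}$ give
\[
\widehat T(\fs,\widehat f)\le\sup_f\widehat T(f,\widehat f)\le\sup_f\widehat T(f,\fs)+\frac\kappa n\le\tfrac32\kappa\tau^{k+1}M^{k+1}.
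\]
If $N_{\widehat f}>M$, then \eqref{basic} yields $N_{\widehat f}^{k+1}\le3M^{k+1}$. In all cases $N_{\widehat f}\le2M$, and so
\[
\Ex(\widehat f)\le8\rho^2+2\tau^2N_{\widehat f}^2\le8\rho^2+8\tau^2M^2.
\]
The exponent $2/(k-1/3)$ is less than $1$, and $\kappa^{-2/(k-1/3)}\le44^{9/4}$. Jensen's inequality thus gives $\E M^2\le C$. Since $\tau^2=(d/n)^{1/k}$, this proves Theorem \ref{t3}. The choice $(q,\rho)=(u^k,0)$ gives the first claim of Theorem \ref{t2}.

\paragraph{Step 4: the rate under separation.}
Now let $k$ be odd and $(q,\rho)=(u^k,0)$. Fix $x$, and write $a=\fs(x)-g(x)$ and $h=f(x)-\fs(x)$. By \eqref{charpoly} and Jensen's inequality for the density $2r$ on $[0,1]$,
\[
\E[T_f\mid x]=\frac{h^2}2\int_0^12r\,(a+rh)^{k-1}dr
\ge\frac{h^2}2\Big(a^2+\frac43ah+\frac{h^2}2\Big)^{\frac{k-1}2}
\ge\frac{h^2}2\Big(\frac{|a|}3\Big)^{k-1}.
\]
Hence $\E T_f\ge\lambda\Ex(f)$ with $\lambda=\frac12(\Delta/3)^{k-1}$. The product loss is $1$-Lipschitz, so \eqref{local} applies to the class $\{T_f\}$, and $\E T_f^2\le\Ex(f)$.

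Let $p_0=B\epsilon^2\log(en)/(\lambda\delta)^2$ for a constant $B\ge1$, and consider any $p=2^jp_0<1$ with $j\ge0$. The estimator $f=\widehat f_{\pr}$ satisfies $\En T_f\le\kappa/n\le\lambda p/2$. If $\Ex(f)\in(p,2p]$, it follows that $(\E-\En)T_f\ge\lambda p/2$. Apply \eqref{local} at level $\min\{2p,1\}$, and use $p\ge\epsilon^2\log(en)\ge1/n$. By Markov's inequality, this event has probability at most
\[
\frac{C\epsilon\sqrt{p\log(en)}}{\lambda p}=\frac{C\delta\,2^{-j/2}}{\sqrt B}.
\]
For a large absolute constant $B$, the sum over $j$ is at most $\delta$. Thus $\Ex(\widehat f_{\pr})\le p_0$ with probability at least $1-\delta$.\qed

\section{Proof of Theorem \ref{t4}}
Since $k$ is even, the map $q\mapsto Q$, $Q(r)=r^kq(1/r)$, is an involution on odd polynomials of degree at most $k-1$. With $u=1/r$,
\[
Q'(r)=r^{k-1}\big(kq(u)-uq'(u)\big),\qquad kQ(r)-rQ'(r)=r^{k-1}q'(u).
\]
By parity and continuity, for $\rho>0$ condition \eqref{adm} is equivalent to
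\begin{equation}\label{admQ}
|Q'(r)|\le\rho\,\big(kQ(r)-rQ'(r)\big)\qquad\text{for all }r\ge1.
\end{equation}

\paragraph{Upper bound.}
As $\rho_k\le1$, it suffices to treat large $k$. Let $m=\lfloor(k-4)/8\rfloor$, $\eta=2\log\log k/\log k\in(0,1]$, and $a_j=\eta/j$. Define
\[
P(s)=\frac12\prod_{j=1}^m(1+a_js)+\frac12\prod_{j=1}^m(1-a_js),\qquad W(r)=\prod_{j=1}^m(1+a_j^2r^2),
\]
\[
K(r)=P\big(\sqrt{1-r^2}\big)^2,\qquad Q(r)=\int_0^r(K+W).
\]
Since $P$ is even, $K$ is the square of a real polynomial in $r^2$. Thus $K\ge0$, and $Q$ is odd of degree at most $2m+1$. For $r\ge1$ the number $\sqrt{1-r^2}$ is imaginary, so
\[
K(r)\le\prod_j\big(1+a_j^2(r^2-1)\big)\le W(r).
\]
For $0\le r\le1/2$ we have $\sqrt{1-r^2}\in[1/2,1]$, so
\[
K(r)\ge\frac14\prod_j(1+a_j/2)^2\ge\frac14\prod_j(1+1/j)^\eta=\frac{(m+1)^\eta}4\ge\frac{(\log k)^2}{64}.
\]
Here we used $1+\eta/j\ge(1+1/j)^\eta$ and $m+1\ge k/16$. Hence $\pi\eta\int_0^1K\ge1$ for large $k$. Also, for $r>0$,
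\[
\frac{W'(r)}{W(r)}=\sum_{j=1}^m\frac{2\eta^2r}{j^2+\eta^2r^2}\le\int_0^\infty\frac{2\eta^2r}{v^2+\eta^2r^2}\,dv=\pi\eta.
\]
For $r\ge1$ it follows that $W(r)\le1+\pi\eta\int_0^rW\le\pi\eta\,Q(r)$. Moreover, $W$ has nonnegative coefficients and degree $2m$, so $rW(r)\le(2m+1)\int_0^rW\le kQ(r)/4$. Since $0\le Q'\le2W$ on $[1,\infty)$, we get there
\[
|Q'|\le2\pi\eta\,Q,\qquad kQ-rQ'\ge kQ/2.
\]
Thus \eqref{admQ} holds with $\rho=4\pi\eta/k$.

\paragraph{Lower bound.}
Let $(q,\rho)$ be admissible with $\rho>0$, and now put $\eta=k\rho$. The odd polynomial $q$ is strictly increasing on $[-1,1]$, so $Q>0$ on $[1,\infty)$. Rescale so that $Q(1)=1$. Condition \eqref{admQ} gives
\[
(1+\rho r)Q'\le\eta Q,\qquad-(1-\rho r)Q'\le\eta Q\qquad(r\ge1).
\]
The first inequality implies $Q(r)\le(1+\rho r)^k$, and hence $Q(r)^2-1\le2\eta r(1+\rho r)^{2k}$. The second implies $Q(r)^2\ge e^{-4\eta r}\ge1-4\eta r$ when $\rho r\le1/2$. When $\rho r>1/2$, the bound $Q(r)^2\ge1-4\eta r$ is trivial. Therefore
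\begin{equation}\label{flat}
|Q(r)^2-1|\le4\eta r(1+\rho r)^{2k}\qquad(r\ge1).
\end{equation}

Since $Q$ is odd, $\Pi(s)=Q(\sqrt{1+s^2})^2-1$ is a polynomial with $\Pi(i)=-1$. Let $\zeta$ be a standard Cauchy variable. The Poisson formula for the half-plane gives, for every complex $z$,
\[
\E\log|\zeta-z|=\log\big|\operatorname{Re}z+i(1+|\operatorname{Im}z|)\big|\ge\log|i-z|.
\]
Factoring $\Pi$, we obtain $\E\log|\Pi(\zeta)|\ge\log|\Pi(i)|=0$. Put $Z=\sqrt{1+\zeta^2}$. The same formula gives $\E\log Z=\log2$. Also $\Pr(Z>r)=\frac2\pi\arcsin(1/r)\le1/r$ for $r\ge1$, so
\[
\E\log(1+\rho Z)\le\rho+\int_1^\infty\frac{\rho\,dr}{r(1+\rho r)}=\rho+\rho\log(1+1/\rho).
\]
Taking logarithms and expectations in \eqref{flat} at $r=Z$ yields
\[
0\le\log(8\eta)+2\eta\big(1+\log(1+k/\eta)\big).
\]
The right side increases in $\eta$ and tends to $-\infty$ as $\eta\to0$. Since admissibility is preserved when $\rho$ increases, this shows that $\rho_k>0$ for every even $k$. At $\eta=\log\log k/(4\log k)$, the right side equals $(-\frac12+o(1))\log\log k$. Hence $\rho_k\ge\log\log k/(4k\log k)$ for all large even $k$. The finitely many remaining values of $k$ are absorbed in $c$.\qed

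\section{Proof of Theorem \ref{t5}}
Let $B_f=\{(x,S):f(x)\notin S\}$. By the definition of $\gamma$,
\[
\Pr(B_f)\ge(1-\gamma)\Pr(f(x)\ne y)\ge(1-\gamma)R(f).
\]
On $2n$ examples, membership in $B_f$ is determined by the indicators of $f(x_i)>s$ and of $f(x_i)<s$ for $s\in S_i$. By Sauer's lemma, there are at most $(2nk+1)^{2d}$ membership patterns. The double-sampling bound of \cite{behw} then states that, for $t\ge8/n$, the probability that some $B_f$ of probability greater than $t$ contains no training example is at most $2(2nk+1)^{2d}\,2^{-nt/2}$. Integrating over $t$ gives
\[
\E\sup\{R(f):f\in\F,\ f(x_i)\in S_i\text{ for all }i\}\le C\beta_n,
\]
where the empty supremum is $0$. This bound uses neither $R(\fs)=0$ nor Assumption \ref{a1}.

If $R(\fs)=0$, then $\fs(x_i)\in S_i$ for all $i$ almost surely, and (i) follows. In general, $\Ex(\widetilde f)$ is at most the above supremum plus $\Ex(\widehat f_{\cmp})$. Theorem \ref{t3} now gives (ii).\qed

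\section{Proof of Theorem \ref{t6}}
Let $x$ be uniform on $[0,1]$. Clipping predictions to $[0,1]$ does not increase the risk, so we may assume $\Ex(\widehat f)\le1$. For $\theta\in[-1,1]$, let $\mu_\theta$ have density $1+\theta\sigma(s)$ on $[0,1]$, where $\sigma(s)=\operatorname{sign}(s-1/2)$. Its mean is $1/2+\theta/4$.

\paragraph{Step 1: an auxiliary experiment.}
Assign to each of the $d$ intervals a pair $(\theta,\nu)$, where $\nu$ is a probability measure on $[-1,1]$. For an instance in that interval, draw $y\sim\mu_\theta$. Independently draw a fresh $G\sim\nu$, and then $k-1$ independent false labels from $\mu_G$.

A lower bound for this experiment implies the same bound under Assumption \ref{a1}. To see this, split $[0,1]$ into $N$ equal subintervals, where $d$ divides $N$. Draw one value of $G$ independently for each subinterval, keep it fixed, and let $D_x=\mu_G$ there. Every resulting distribution satisfies Assumption \ref{a1} and has the same $\fs\in\F$. It has $\gamma=0$ because $D_x$ has no atoms. Averaged over the draws, its sample can be coupled with the auxiliary sample so that they agree unless two instances share a subinterval. That event has probability at most $n^2/N$, and we let $N\to\infty$.

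In the auxiliary experiment, list the candidates in uniformly random order as $\mathbf s=(s_1,\dots,s_k)$. For polynomials $q$ of degree at most $k$, define
\[
\Lambda_{\theta,\nu}(q)=\int\Big(q(u)+\frac{\theta-u}k\,q'(u)\Big)\,d\nu(u).
\]
With $q_{\mathbf s}(u)=\prod_i(1+u\sigma(s_i))$, the density of $\mathbf s$ on $[0,1]^k$ is
\begin{equation}\label{dens}
\int\frac1k\sum_{i=1}^k(1+\theta\sigma(s_i))\prod_{j\ne i}(1+u\sigma(s_j))\,d\nu(u)=\Lambda_{\theta,\nu}(q_{\mathbf s}).
\end{equation}

\paragraph{Step 2: the term $(d/n)^{1/k}$.}
Let $\theta=\frac14(d/n)^{1/(2k)}$ and $L=1+1/\theta$. Let $V$ have density $kv^{-k-1}$ on $[1,\infty)$, and let $\nu$ be the law of $\theta(1-\min\{V,L\})\in[-1,0]$. Put $\phi(v)=q(\theta(1-v))$. At $u=\theta(1-v)$, the integrand of $\Lambda_{\theta,\nu}$ is $\phi(v)-v\phi'(v)/k$. Its product with $kv^{-k-1}$ is $-(v^{-k}\phi(v))'$. Including the atom of mass $L^{-k}$, we get
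\[
\Lambda_{\theta,\nu}(q)=\phi(1)-L^{-k}\phi(L)+L^{-k}\Big(\phi(L)-\frac{L\phi'(L)}k\Big)=q(0)+\frac{\theta L^{1-k}}k\,q'(-1).
\]
Now $q_{\mathbf s}(0)=1$, $|q_{\mathbf s}'(-1)|\le k2^{k-1}$ and $\theta L^{1-k}\le\theta^k$. So the density \eqref{dens} is everywhere within $(2\theta)^k$ of $1$. The pair $(0,\delta_0)$, where $\delta_0$ is the point mass at $0$, gives density exactly $1$. The $\chi^2$ divergence of the former from the latter is at most $(2\theta)^{2k}$, and so is the Kullback--Leibler divergence.

Assign $(\theta,\nu)$ or $(0,\delta_0)$ to each of the $d$ intervals by independent fair coins. Fix one interval and condition on the other coins. The two possible laws of the sample have Kullback--Leibler divergence at most $(n/d)(2\theta)^{2k}=4^{-k}$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The two regression functions differ by $\theta/4$ on this interval. For any prediction, its two integrated squared errors there sum to at least $\theta^2/(32d)$. The interval therefore contributes at least $\frac12\cdot\frac12\cdot\theta^2/(32d)$ to the average excess risk. Summing over the intervals gives $\theta^2/128=(d/n)^{1/k}/2048$.

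\paragraph{Step 3: the term $\rho_k^2$.}
We may assume that $k$ is even. Fix any $\theta$ with $0<\theta<\rho_k\le1$. As $\nu$ ranges over probability measures on $[-1,1]$, the sets $\{\Lambda_{\theta,\nu}\}$ and $\{\Lambda_{-\theta,\nu}\}$ are compact convex subsets of a finite-dimensional space. We claim that they intersect.

Otherwise, they are strictly separated by a polynomial $q$ of degree at most $k$. Every $\Lambda_{\pm\theta,\nu}$ maps the constant $1$ to $1$. After subtracting a constant from $q$, we therefore have $\Lambda_{\theta,\nu}(q)>0>\Lambda_{-\theta,\nu}(q)$ for all $\nu$. Taking point masses gives
\[
|kq(u)-uq'(u)|<\theta q'(u)\qquad\text{for all }u\in[-1,1].
\]
The polynomial $-q(-u)$ satisfies the same inequality, and hence so does the odd polynomial $q(u)-q(-u)$. The latter has positive derivative and is admissible with $\rho=\theta<\rho_k$, a contradiction.

Thus $\Lambda_{\theta,\nu_+}=\Lambda_{-\theta,\nu_-}$ for some $\nu_+$ and $\nu_-$. Assign $(\theta,\nu_+)$ to every interval, or $(-\theta,\nu_-)$ to every interval. By \eqref{dens}, the two experiments produce identically distributed data. Their regression functions are the constants $1/2\pm\theta/4$. Every learner has expected excess risk at least $\theta^2/16$ in one of them. Letting $\theta\uparrow\rho_k$ completes the proof.\qed

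\end{document}
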